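\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{acmdefinition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
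\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Certified Early Termination for Polynomial Linear System Solving
with Errors: a new stopping rule and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In polynomial linear system solving with errors (PLSwE), the solution of an
$n\times n$ system over $\Fq[x]$ is interpolated from evaluations, at most
$\tau$ of which are wrong. We call an algorithm certified if it never returns a
wrong solution. The certified algorithm of [Guerrini et al., Proc.\ ISSAC'21]
stops after $c+e+\tau+1$ evaluations, where $c$ is Cabay's degree count for the
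actual solution and $e$ is the actual number of errors. We study how far this
number can be lowered. We assume that there are no rank drops and that the
degree bounds are aligned, as they are when only the system, or only the
solution, has known degree bounds.

We give a certified polynomial-time algorithm in which $e$ is replaced by an
effective number of errors $\omega\le e$, and we prove a matching lower bound
for every system and all error directions. Let $C$ be the bound on $c$ given by
Cramer's rule. With probability $1-O(e(L+C)/q)$ over random error magnitudes and
random points for the correct nodes, $L=c+\omega+\tau$ evaluations fit a second
solution. This holds when $e\ge1$, $q\ge(24e)^6$ and
$\binom{L}{\tau}\ge q^{25e}$. In general the last condition is necessary, up to
the constant in the exponent.

For uniformly random errors, Cramer's degree bounds and large fields, we find
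$\omega=\min\{e,\Delta+\lceil(e-\Delta)/n\rceil\}$ with high probability, where
$\Delta=C-c$. In this setting the ISSAC'21 count is optimal among certified
algorithms as long as $e\le\Delta$, for any fixed evaluation points.
\end{abstract}

\maketitle

\section{Introduction}

Let $A(x)\by(x)=\bb(x)$ be a nonsingular system of $n$ linear equations over
$\Fq[x]$. Its solution $\by=\bv/d$ can be computed by evaluation-interpolation:
node $j$ solves the system at a point $\alpha_j$, and a master node rebuilds
$\by$ from the answers and from some degree bounds. When up to $\tau$ nodes may
be faulty, this task is called \emph{polynomial linear system solving with
errors} (PLSwE) \cite{BK14,KPSW17,GLZ19}. Its cost is measured by the number $L$
of evaluations. Since the available bounds are often pessimistic, an \emph{early
termination} algorithm requests the answers one at a time and stops when it has
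seen enough of them.

Let $d_A$ and $d_b$ be the known bounds on $\deg A$ and $\deg\bb$, and set
\begin{gather*}
c=\max\{d_A+\deg\bv,\ d_b+\deg d\},\\
C=nd_A+d_b,\qquad \Delta=C-c.
\end{gather*}
The number $\Delta\ge0$ measures how much Cramer's rule overestimates the
solution. Without errors, Cabay's criterion \cite{Cab71} stops after $c+1$
evaluations. Kaltofen, Pernet, Storjohann and Waddell \cite{KPSW17} handle
errors with $c+2\tau+1$ evaluations. Guerrini, Lebreton and Zappatore
\cite{GLZ21} lower this to $c+e+\tau+1$, where $e$ is the number of errors that
actually occur. These algorithms are \emph{certified}: their output is correct
whenever at most $\tau$ answers are wrong. For random errors, \cite{GLZ21} also
reaches $c+e+\ceil{\tau/n}+1$ by the decoding technique of interleaved
Reed-Solomon (IRS) codes \cite{BKY03}, but the output may then be wrong.

Later work treats multiplicities and poles, sharpens the failure probability,
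and mixes random with adversarial errors, for a fixed number of evaluations
\cite{GLLZ23,AGL24,AGL25,BCDZ26}. As far as we know, $c+e+\tau+1$ is still the
best certified early termination count. The lower bounds that we know come from
the minimum distance of rational codes \cite{Per14,AGL25}, so they concern one
worst-case input. They do not say whether a certified algorithm can stop earlier
on a given system with typical errors. The question is natural now that
Reed-Solomon codes can be list decoded far beyond the reach of the key equations
(see for instance \cite{Jer26}).

\smallskip
Our first contribution is a certified polynomial-time algorithm that stops as
soon as
\[
L>c+\omega+\tau .
\]
The \emph{effective number of errors} $\omega\le e$ is read from a reduced basis
of a module attached to the errors (Definition~\ref{def:omega}). It depends on
the faulty points and on the \emph{directions} of the error vectors. It does not
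change when these vectors are multiplied by nonzero scalars, which we call
\emph{magnitudes}.

Our main contribution is a lower bound showing that this rule cannot be improved
by a single evaluation (Theorem~\ref{thm:main}). Fix any system, any $e\ge1$
faulty points and any error directions, and draw the magnitudes and the other
points at random. If $L\le c+\omega+\tau$ and
\begin{equation}\label{eq:regime}
q\ge(24e)^6,\qquad \binom{L}{\tau}\ge q^{25e},
\end{equation}
then the answers fit a second solution with probability at least
$1-40e(L+C)/q$. No certified algorithm can then stop, whatever its running time.
Condition~\eqref{eq:regime} describes a situation in which sensitivity to $e$
matters, namely an overestimated $\tau$. If $\tau/L$ is a constant in $(0,1)$
and $q$ is a large enough polynomial in $L$, it allows $e$ up to order
$L/\log L$. A condition of this shape is necessary
(Proposition~\ref{prop:converse}).

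Finally we apply these results to uniformly random errors, when only $d_A$ and
$d_b$ are known and $q$ is large. With high probability the count becomes
\begin{equation}\label{eq:random}
\tau+1+\min\left\{c+e,\ C+\ceil{\frac{e-\Delta}{n}}\right\}.
\end{equation}
Each of the first $\Delta$ errors costs a whole evaluation, and further errors
cost one evaluation per group of $n$. The count \eqref{eq:random} is optimal at
any points if $e\le\Delta$, and at random points under \eqref{eq:regime}
(Corollary~\ref{cor:random}). So for $e\le\Delta$ a certified algorithm gains
nothing from the randomness of the errors. This has no analogue for IRS codes,
where $\Delta=0$.

All our results assume no rank drops and aligned degree bounds
(Assumption~\ref{ass:aligned}). The lower bounds concern certified algorithms, a
fixed bound $\tau$, and points that do not depend on the answers.

\smallskip
Section~\ref{sec:model} sets up the model and characterizes the possible
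solutions. Section~\ref{sec:bound} gives the new bound and the algorithm.
Section~\ref{sec:lower} proves the lower bounds.

\section{Polynomial Linear System Solving with Errors}\label{sec:model}

We write $R=\Fq[x]$, and $R_{<m}$ for the polynomials of degree less than $m$.
For an integer $\ell$ we set $\ell^+=\max\{\ell,0\}$ and
$\ell^-=\max\{-\ell,0\}$. A rational function splits as
$\xi=\floor{\xi}+\{\xi\}$ with $\floor{\xi}\in R$ and $\deg\{\xi\}<0$. A
polynomial vector is \emph{primitive} if its entries have gcd $1$. Given
distinct points $\alpha_1,\dots,\alpha_L\in\Fq$ and a set $S$ of indices, we set
$\Pi_S=\prod_{j\in S}(x-\alpha_j)$.

\subsection{Error model and previous results}

The master knows integers $d_A,d_b,\tau\ge0$ and $N,D\ge1$. A nonsingular system
is \emph{admissible} if $\deg A\le d_A$, $\deg\bb\le d_b$, all the matrices
$A(\alpha_1),\dots,A(\alpha_L)$ are invertible, and its reduced solution $\bv/d$
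satisfies $\deg\bv<N$ and $\deg d<D$. We then call the solution admissible too.
Since $d$ divides $\det A$, it does not vanish at any $\alpha_j$.

\begin{assumption}\label{ass:aligned}
The bounds are \emph{aligned}: $d_A+N=d_b+D$ and $d_A\le D-1\le nd_A$. We set
$K=d_b+D-1$, so that $K\le C$.
\end{assumption}

This assumption holds throughout the paper, and it covers both counts used in
\cite{KPSW17,GLZ21}. If only $d_A,d_b$ are known, Cramer's rule gives
$N-1=(n-1)d_A+d_b$ and $D-1=nd_A$, hence $K=C$. If only $N,D$ are known, the
system $d\by=\bv$ lets us take $(d_A,d_b)=(D-1,N-1)$. The same two substitutions
show that the inequalities in the assumption are only a normalization. Other
bounds can be aligned by enlarging one of them, but we claim no optimality in
that case.

The master receives the answers $\by_j=\by(\alpha_j)+\be_j$ for $1\le j\le L$,
where $\by$ is admissible. We write
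\[
E=\{j\mid\be_j\ne0\},\qquad e=|E|\le\tau,\qquad\Lambda=\Pi_E,
\]
and $G$ for the set of the other indices. A \emph{rival} is an admissible
solution $\by'\ne\by$ that agrees with at least $L-\tau$ answers. If a rival
exists, then the answers are a legal input for two different solutions. So no
certified algorithm can return a solution from these answers, or from a prefix
of them.

The algorithms of \cite{BK14,KPSW17,GLZ21} solve the \emph{key equations}
\begin{equation}\label{eq:key}
\bphi(\alpha_j)=\psi(\alpha_j)\by_j\qquad(1\le j\le L)
\end{equation}
under degree constraints, in order to find $(\Lambda\bv,\Lambda d)$. Under
Assumption~\ref{ass:aligned}, the quantity $\mathcal{L}(\deg\bv,\deg d)$ of
\cite{GLZ21} equals $c$. So Algorithm~1 of that paper stops at $L=c+e+\tau+1$.

\subsection{Admissible solutions}

For a column $\bs=(\bphi;\psi)$ and a row $(\boldsymbol{a},a')$, both with $n+1$
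entries, we use the shifted degrees
\begin{align*}
\cdeg\bs&=\max\{\deg\bphi+d_A,\ \deg\psi+d_b\},\\
\rdeg(\boldsymbol{a},a')&=\max\{\deg\boldsymbol{a}-d_A,\ \deg a'-d_b\}.
\end{align*}
We represent a solution by the primitive column $\bz=(\bv;d)$. Then
$c=\cdeg\bz$, and the bounds $N,D$ say exactly that $c\le K$. Let $W$ be the
space of polynomial rows with $\rdeg<0$. It has dimension $C$.

We recall standard facts on reduced bases \cite{For75,BLV99}. Let $\bz$ be
primitive with $\cdeg\bz=c$. Its left kernel has a basis
$P\in R^{n\times(n+1)}$, with rows of shifted degrees $-k_1,\dots,-k_n$, such
that:
\begin{enumerate}
\item[(P1)] the shifted leading matrix of $P$ has rank $n$, so that
$\rdeg(\bu P)=\max_i(\deg u_i-k_i)$ for all $\bu\in R^{1\times n}$ (the
predictable degree property);
\item[(P2)] the maximal minors of $P$ are the entries of $\bz$, up to signs and
a common nonzero constant, so that $P$ maps $R^{n+1}$ onto $R^n$ with kernel
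$R\bz$;
\item[(P3)] $k_1+\dots+k_n=C-c=\Delta$.
\end{enumerate}
We call $P_0$ the left $n\times n$ block of $P$. Its determinant is $d$, up to a
nonzero constant. For columns $\bh\in R^n$ we set
$\deg_k\bh=\max_i(\deg h_i+k_i)$, so that $\deg_k(P\bs)\le\cdeg\bs$. Finally, let
\[
\UU=\{\bu\in R^{1\times n}\mid\deg u_i<k_i\text{ for all }i\}.
\]
By (P1), the rows of $W$ that annihilate $\bz$ form the space $\UU P$.

\begin{lemma}\label{lem:adm}
Let $\bz=(\bv;d)\in R^{n+1}$ and let $c$ be an integer with
$\cdeg\bz\le c\le K$. Assume that $d(\alpha_j)\ne0$ for all $j$. Then
$W\bz=R_{<c}$ if and only if $\bz$ is primitive, $\cdeg\bz=c$ and $\bv/d$ is
admissible. In that case all the $k_i$ are nonnegative.
\end{lemma}

\begin{proof}
We always have $W\bz\subseteq R_{<c}$. If equality holds and $c\ge1$, then
$W\bz$ contains $1$ and $x^{c-1}$, so $\bz$ is primitive and $\cdeg\bz=c$. If
$c=0$, then $\bz$ is a nonzero constant vector and the same is true. So we may
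assume these two properties.

Now $\dim W\bz=C-\sum_ik_i^+$. By (P3), this equals $c$ if and only if all the
$k_i$ are nonnegative. If they are, then $P=(A\mid-\bb)$ defines an admissible
system with solution $\bv/d$. Conversely, an admissible system gives $n$
independent kernel rows with $\rdeg\le0$. By (P1) they only involve rows of $P$
with $k_i\ge0$, so all the $k_i$ are nonnegative.
\end{proof}

\section{New bound for PLSwE}\label{sec:bound}

Fix an admissible solution $\by$, with $\bz$, $c$, $P$ and $\UU$ as above, and
set
\[
\bg_j=P(\alpha_j)(\by_j;1)=P_0(\alpha_j)\be_j .
\]
Since $P_0(\alpha_j)$ is invertible, $\bg_j\ne0$ exactly when $j\in E$. For
$F\subseteq E$, let $\rk(F)$ be the rank of the linear map
\[
\UU\to\Fq^F,\qquad\bu\mapsto(\bu(\alpha_j)\bg_j)_{j\in F}.
\]
Consider the $R$-module
\[
\TT=\{\bh\in R^n\mid\bh(\alpha_j)\in\Fq\,\bg_j\text{ for all }j\in E\}.
\]
It contains $\Lambda R^n$, so it has rank $n$. For $\bh\in\TT$ we write
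$\supp\bh=\{j\in E\mid\bh(\alpha_j)\ne0\}$. Let $\bt_1,\dots,\bt_n$ be a basis of
$\TT$ that is reduced for $\deg_k$ and sorted by nondecreasing degree. Thus
\begin{equation}\label{eq:pred}
\deg_k\Big(\sum_ip_i\bt_i\Big)=\max_i\,(\deg p_i+\deg_k\bt_i)\qquad(p_i\in R).
\end{equation}

\begin{definition}\label{def:omega}
Let $\ell_i=e-\deg_k\bt_i$ and $F_i=\bigcup_{m\le i}\supp\bt_m$. The
\emph{effective number of errors} is
\[
\omega=\max_{1\le i\le n}\ \min\{K-c+\ell_i,\ \rk(F_i)+\ell_i^+\}.
\]
\end{definition}

Our statements hold for any choice of the two reduced bases, and we fix them to
be the shifted Popov bases. Then $\omega$ depends only on $\by$ and on the
points $\alpha_j$ and lines $\Fq\be_j$ for $j\in E$. It can be negative when
$K<C$.

\begin{lemma}\label{lem:U}
\begin{enumerate}
\item Let $\bh\in\TT$ be nonzero, $F=\supp\bh$ and $\ell=e-\deg_k\bh$. Then
\[
\rk(F)\le\dim\UU\bh\le\min\{\rk(F)+\ell^-,\ |F|-\ell\}.
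\]
\item If $q>e$, then for each $i$ there is $\bh\in\TT$ with $\supp\bh=F_i$,
$\deg_k\bh=e-\ell_i$ and $\dim\UU\bh=\rk(F_i)+\ell_i^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\UU\bh\subseteq R_{<e-\ell}$. Evaluation at the faulty points has
rank $\rk(F)$ on $\UU\bh$, and its kernel lies in $\Lambda R_{<-\ell}$. This
gives $\rk(F)\le\dim\UU\bh\le\rk(F)+\ell^-$. Moreover
$\bh/\Pi_{E\setminus F}$ is a nonzero polynomial vector with
$\deg_k=|F|-\ell\ge0$, which gives the last bound.

(2) Take $\bh=\bt_i+\sum_{m<i}\lambda_m\bt_m$ with random $\lambda_m\in\Fq$. For
$j\in F_i$ we have $\bh(\alpha_j)=0$ with probability at most $1/q$, so some
choice has support $F_i$. By \eqref{eq:pred}, $\deg_k\bh=e-\ell_i$.

Let $B$ be the matrix with columns $\bt_1,\dots,\bt_n$, and let $\bu$ be row $i$
of $\Lambda B^{-1}$, so that $\bu\bh=\Lambda$. The entry $u_m$ is the
coefficient of $\bt_i$ in $\Lambda$ times the $m$th unit vector. So it is a
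polynomial, and \eqref{eq:pred} gives $\deg u_m\le k_m+\ell_i$. Therefore
$x^s\bu\in\UU$ for $0\le s<-\ell_i$, and the kernel considered in (1) is all of
$\Lambda R_{<-\ell_i}$.
\end{proof}

\begin{theorem}\label{thm:upper}
We have $\ell_1\le\omega\le e$, and every admissible solution $\by'\ne\by$
agrees with at most $c+\omega$ answers.
\end{theorem}

\begin{proof}
The term $i=1$ of Definition~\ref{def:omega} gives $\omega\ge\ell_1$. Apply
Lemma~\ref{lem:U}(1) to $\bt_i$, with $F=\supp\bt_i$. We get
$\rk(F_i)\le\rk(F)+e-|F|\le e-\ell_i$. Since also $\rk(F_i)\le e$, it follows
that $\omega\le e$.

Let $\bz'=(\bv';d')$ represent $\by'$, and let $c'=\cdeg\bz'$. Let
$S\subseteq G$ and $F\subseteq E$ be the sets where $\by'$ agrees with the
answers. The vector $P\bz'$ is nonzero, and its value at $\alpha_j$ is
$d'(\alpha_j)\bg_j$ for $j\in S\cup F$. Hence
\[
\bh=\Pi_{E\setminus F}\,P\bz'/\Pi_S
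\]
is a nonzero element of $\TT$ with support $F$. Let $\ell=e-\deg_k\bh$. From
$\deg_k(P\bz')\le c'$ we obtain $|S|+|F|\le c'+\ell$.

By Lemma~\ref{lem:adm}, $\dim W\bz'=c'$, and $\UU P$ has codimension $c$ in $W$.
Together with Lemma~\ref{lem:U}(1), this gives
\[
c'\le c+\dim\UU P\bz'=c+\dim\UU\bh\le c+\rk(F)+\ell^-.
\]
We also have $c'\le K$, so
\[
|S|+|F|\le c+\min\{K-c+\ell,\ \rk(F)+\ell^+\}.
\]
Let $i$ be the largest index such that $\bt_i$ occurs in $\bh$. Then
$F\subseteq F_i$, and $\ell\le\ell_i$ by \eqref{eq:pred}. So the right-hand side
is at most $c+\omega$.
\end{proof}

The theorem applies to any admissible solution, so it can be used to certify a
candidate. This leads to Algorithm~\ref{algo}.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{aligned bounds $d_A,d_b,N,D$, a bound $\tau$, and answers
$\by_1,\by_2,\dots$ of which at most $\tau$ are wrong}
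\Output{the solution $\by$}
\For{$L=1,2,\dots$}{
  request $\by_L$\;
  find a nonzero solution $\bs$ of \eqref{eq:key} with minimal $\cdeg$\;
  $(\bv;d)\leftarrow\bs/\gcd(\bs)$\;
  \If{$d\ne0$, and $\bv/d$ is admissible and contradicts at most $\tau$ answers}{
    compute $c$ and $\omega$ for $\bv/d$\;
    \lIf{$L>c+\omega+\tau$}{\KwRet{$\bv/d$}}
  }
}
\caption{Certified early termination for PLSwE.}\label{algo}
\end{algorithm}

\begin{proposition}\label{prop:algo}
Algorithm~\ref{algo} is certified. It stops at the first $L$ for which the true
solution satisfies $L>c+\omega+\tau$, where $\omega$ refers to the first $L$
answers. Each iteration takes a number of field operations polynomial in $n$,
$L$ and $C$.
\end{proposition}

\begin{proof}
Suppose that a candidate is returned. By Theorem~\ref{thm:upper}, applied to the
candidate, every other admissible solution contradicts more than $\tau$ answers.
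So the candidate is the true solution, and it satisfies the inequality.

Conversely, suppose that the true solution satisfies $L>c+\omega+\tau$. Let
$\bs=(\bphi;\psi)\notin R\bz$ solve \eqref{eq:key}. Then
$(P\bs)(\alpha_j)=\psi(\alpha_j)\bg_j$ for all $j$, so $P\bs/\Pi_G$ is a nonzero
element of $\TT$. Therefore
\[
\cdeg\bs\ge(L-e)+(e-\ell_1)\ge L-\omega>c+e=\cdeg(\Lambda\bz).
\]
Since $\Lambda\bz$ solves \eqref{eq:key}, a minimal solution lies in $R\bz$, and
the algorithm stops.

An iteration computes three reduced bases, a gcd, the ranks $\rk(F_i)$, and the
rank needed for the test of Lemma~\ref{lem:adm}. All of this takes polynomial
time.
\end{proof}

\begin{remark}
As $\omega\le e$, Algorithm~\ref{algo} never stops later than Algorithm~1 of
\cite{GLZ21}. The proof uses the error bound only at the current $L$. So under
the linear error bound $e\le\rho_EL$ of \cite{KPSW17,GLZ21}, the algorithm
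remains certified with $\tau=\lfloor\rho_EL\rfloor$.

For IRS codes ($d_A=0$) we have $c=K=C$ and $\omega=\ell_1$. The rule is then a
uniqueness test for the key equations, and error-dependent conditions of this
kind are known \cite{RV14,YL18}. The terms $\rk(F_i)$ matter when the degrees of
the solution are overestimated.
\end{remark}

\section{Lower bounds for early termination}\label{sec:lower}

We fix an admissible system, a set $E$ of size $e\le\tau$, and the points
$\alpha_j$ and vectors $\be_j\ne0$ for $j\in E$. For magnitudes
$\mu\in(\Fq^*)^E$, let $Y(\mu)$ be the list of answers equal to
$\by(\alpha_j)+\mu_j\be_j$ on $E$ and to $\by(\alpha_j)$ on $G$. The number
$\omega$ depends neither on $\mu$ nor on the points indexed by $G$. We look for
a rival for $Y(\mu)$ when $L\le c+\omega+\tau$.

\subsection{Bounding $L$ for any evaluation points}\label{sec:any}

Assume $q>e$. Choose an index $i$ that attains the maximum in
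Definition~\ref{def:omega}, and set $\ell=\ell_i$, $F=F_i$, $f=|F|$ and
\[
r=\omega-\ell=\min\{K-c,\ \rk(F)+\ell^-\}\ge0 .
\]
Divide the vector given by Lemma~\ref{lem:U}(2) by $\Pi_{E\setminus F}$. This
yields $\bh\in R^n$ with
\[
\deg_k\bh=f-\ell,\quad\dim\UU\bh\ge r,\quad
\bh(\alpha_j)\in\Fq^*\,\bg_j\ \ (j\in F).
\]
By (P2) there is $\bw\in R^{n+1}$ with $P\bw=\bh$. Choose a coordinate $m$ at
which $\bz$ attains its shifted degree, and let $\xi=w_m/z_m$. We claim that
\begin{equation}\label{eq:xi}
\cdeg(\bw-\xi\bz)\le f-\ell .
\end{equation}
Otherwise the leading matrix of $P$ annihilates the shifted leading vector of
$\bw-\xi\bz$. By (P1), this vector is then a nonzero multiple of the leading
vector of $\bz$. This is impossible, as its coordinate $m$ is zero.

For $S\subseteq G$ with $|S|\le c+\omega-f$, and for $p\in R_{<r+1}$, define
\begin{gather*}
X=\floor{\Pi_S\xi}+p,\qquad\bz'=(\bv';d')=\Pi_S\bw-X\bz,\\
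\theta(S,p)=\big(X(\alpha_j)/\Pi_S(\alpha_j)\big)_{j\in F}\in\Fq^F.
\end{gather*}
Then $P\bz'=\Pi_S\bh$. Since $\bz'=\Pi_S(\bw-\xi\bz)+(\{\Pi_S\xi\}-p)\bz$,
inequality \eqref{eq:xi} gives $\cdeg\bz'\le c+r\le K$. We say that $(S,p)$ is
\emph{good} if $W\bz'=R_{<c+r}$ and $d'(\alpha_j)\ne0$ for all $j\le L$.

\begin{lemma}\label{lem:good}
For each such $S$ and uniformly random $p$, the pair $(S,p)$ is good with
probability at least $1-(L+c)/q$. If it is good, then $\bz'$ is primitive and
$\by'=\bv'/d'$ is admissible and different from $\by$. Moreover
$\by'(\alpha_j)=\by(\alpha_j)$ for $j\in S$, and
\[
\by'(\alpha_j)=\by(\alpha_j)+\mu'_j\be_j\qquad(j\in F)
\]
for some $\mu'=\mu'(S,p)\in(\Fq^*)^F$. Two good pairs have the same $\mu'$ if
and only if they have the same $\theta$.
\end{lemma}

\begin{proof}
Choose $\bu_1,\dots,\bu_r\in\UU$ such that the $\bu_m\bh$ are linearly
independent. The rows $\bu_mP\in W$ send $\bz'$ to the polynomials
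$\pi_m=\Pi_S\bu_m\bh$, which do not depend on $p$. By Lemma~\ref{lem:adm}, for
$0\le s<c$ some row of $W$ sends $\bz$ to $x^s$. This row sends $\bz'$ to
$-x^sp$ plus a polynomial independent of $p$.

The determinant of these $r+c$ elements of $R_{<c+r}$ is a polynomial of degree
at most $c$ in the coefficients of $p$. Its homogeneous part of degree $c$ is
\[
\pm\det(\pi_1,\dots,\pi_r,\,p,\,xp,\dots,x^{c-1}p).
\]
In the algebraic closure of $\Fq$ there are $r$ distinct points at which the
$\pi_m$ have an invertible evaluation matrix. If $p$ is monic with these roots,
then the displayed determinant is nonzero. By the Schwartz-Zippel lemma,
$W\bz'\ne R_{<c+r}$ therefore has probability at most $c/q$. Each event
$d'(\alpha_j)=0$ has probability $1/q$, because $d(\alpha_j)\ne0$. This proves
the first claim.

For a good pair, Lemma~\ref{lem:adm} shows that $\bz'$ is primitive and that
$\by'$ is admissible. It differs from $\by$ because $P\bz'\ne0$. Its values on
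$S\cup F$ follow from
\[
d'(\alpha_j)P_0(\alpha_j)\big(\by'(\alpha_j)-\by(\alpha_j)\big)
=\Pi_S(\alpha_j)\bh(\alpha_j).
\]
Finally, for $j\in F$ the vector $(\by'(\alpha_j);1)$ is proportional to
$\bw(\alpha_j)-\theta_j\bz(\alpha_j)$. The vectors $\bw(\alpha_j)$ and
$\bz(\alpha_j)$ are independent because $\bh(\alpha_j)\ne0$. So $\mu'_j$ and
$\theta_j$ determine each other.
\end{proof}

\begin{theorem}\label{thm:any}
Let $\tau+e\le L\le c+\omega+\tau$ and $q>L+c$. For any distinct evaluation
points without rank drop:
\begin{enumerate}
\item $Y(\mu)$ has a rival for some $\mu\in(\Fq^*)^E$;
\item if $K=C$ and $\rk(E)=e$, then $\omega=e$, and $Y(\mu)$ has a rival for at
least a fraction $1-(L+c)/q$ of all $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $S\subseteq G$ of size $L-\tau-f$. This number is nonnegative and at
most $\min\{|G|,c+\omega-f\}$. By Lemma~\ref{lem:good}, a good pair $(S,p)$
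exists. It gives a rival for every $\mu$ that extends $\mu'(S,p)$.

(2) We have $F_n=E$, because $\Pi_{E\setminus\{j\}}\bg_j\in\TT$ for $j\in E$.
Lemma~\ref{lem:U}(2) gives $e+\ell_n^-\le\dim\UU=\Delta=K-c$. So the term $i=n$
of Definition~\ref{def:omega} equals $e+\ell_n^+$. Since $\omega\le e$, we
conclude that $\omega=e$. This part of the argument uses only $q>e$.

We can therefore take $i=n$, and then $r\ge e=f$. The affine map
$p\mapsto\theta(S,p)$ is onto $\Fq^E$, so good pairs reach at least
$(1-(L+c)/q)\,q^e$ values of $\theta$. They reach as many values of $\mu'$.
\end{proof}

For $e=0$, $K=C$ and $q>L+c$, the theorem says that Cabay's criterion is optimal
on every system.

\subsection{Bounding $L$ for random evaluation points}

When $r+1<f$, the rivals built from one set $S$ cover only a small fraction of
the magnitudes. Our main theorem shows that the different sets $S$ together
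cover almost all of them.

\begin{theorem}\label{thm:main}
Let $1\le e\le\tau$ and $L\le c+\omega+\tau$. Assume that $q\ge(24e)^6$ and
$\binom{L}{\tau}\ge q^{25e}$. Draw the points $(\alpha_j)_{j\in G}$ uniformly,
subject to all $L$ points being distinct and without rank drop. Independently,
draw $\mu$ uniformly in $(\Fq^*)^E$. Then $Y(\mu)$ has a rival with probability
at least
\[
1-\frac{40\,e\,(L+C)}{q}.
\]
\end{theorem}

The proof is a second moment argument. It needs the equidistribution of products
of linear factors, which we derive from Weil's bound. Cheng and Wan \cite{CW07}
used Weil's bound in this way for Reed-Solomon codes, and the method is now
common in the study of deep holes \cite{LW20,Fan26}.

We use the following form of the bound \cite{Hay65,Rhi72}. Let $Q$ be monic and
let $l\ge0$. Call two monic polynomials coprime to $Q$ equivalent if they are
congruent modulo $Q$ and share the $l$ coefficients that follow the leading one
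(padded with zeros). The classes form a group $\mathcal{H}$ of order at most
$q^{l+\deg Q}$. In each degree at least $l+\deg Q$, all the classes contain
equally many polynomials. Every nontrivial character $\chi$ of $\mathcal{H}$
satisfies
\begin{equation}\label{eq:weil}
\Big|\sum_{\beta\in\Fq,\ Q(\beta)\ne0}\chi(x-\beta)\Big|\le(l+\deg Q)\sqrt q .
\end{equation}

\begin{lemma}\label{lem:weil}
Let $1\le\kappa<e$, $q\ge(24e)^6$ and $\eta\in\Fq(x)$. Let $M$ be a product of
$23e$ factors $x-\beta$, where the $\beta$ are independent and uniform in $\Fq$.
The event
\[
\deg\{M\eta\}<-\kappa\quad\text{and}\quad\gcd(M,\floor{M\eta})=1
\]
has probability at most $(1-1/q)^{-12e-2}\,q^{-\kappa}$.
\end{lemma}

\begin{proof}
We expand rational functions in powers of $1/x$. By linear algebra there is a
monic $Q$ with $\deg Q\le12e$ and $\deg\{Q\eta\}<-12e$. Then
$\eta=\floor{Q\eta}/Q+\zeta$ with $\deg\zeta<-12e-\deg Q$. Set $l=12e-\deg Q$.
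The terms of $M$ of degree less than $23e-l$ contribute to $M\zeta$ only in
degrees below $-e$. So the condition $\deg\{M\eta\}<-\kappa$ depends only on
$M\bmod Q$ and on the $l$ coefficients that follow the leading one.

Write $M=M_1M_2$, where $M_1$ collects the factors $x-\beta$ with $Q(\beta)=0$.
The probability that $\deg M_1\ge2e$ is at most
\[
\binom{23e}{2e}\Big(\frac{12e}{q}\Big)^{2e}
\le\Big(\frac{276e^2}{q}\Big)^{2e}\le q^{-e}.
\]
We now condition on the positions and values of the factors of $M_1$, and assume
$m=\deg M_2\ge21e$. The factors of $M_2$ are independent and uniform among those
coprime to $Q$. Let $\eta_1=M_1\eta$. Consider the $\kappa$ linear forms on
$R_{<m+1}$ that send $V$ to the coefficients of $x^{-1},\dots,x^{-\kappa}$ in
$V\eta_1$. There are two cases.

First assume that these forms are dependent. Then some nonzero
$B\in R_{<\kappa}$ satisfies $\deg\{B\eta_1\}<-m-1$. If
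$\deg\{M\eta\}<-\kappa$, then the polynomial
\[
M_2\floor{B\eta_1}-B\floor{M\eta}=B\{M\eta\}-M_2\{B\eta_1\}
\]
has negative degree, so it is zero. Since $M_2$ does not divide $B$, it shares a
factor with $\floor{M\eta}$. So the event cannot occur.

Now assume that the forms are independent. They all vanish on at most a fraction
$q^{-\kappa}$ of the monic polynomials of degree $m$. At least a fraction
$(1-1/q)^{12e}$ of these monic polynomials are coprime to $Q$. Among the latter,
the vanishing depends only on the class in $\mathcal{H}$. So it holds for at most
a fraction $(1-1/q)^{-12e}q^{-\kappa}$ of the classes. By \eqref{eq:weil}, every
nontrivial character satisfies
\[
|\mathbb{E}\,\chi(M_2)|\le\Big(\frac{12e\sqrt q}{q-12e}\Big)^{m}
\le\Big(\frac{24e}{\sqrt q}\Big)^{m}\le q^{-m/3}\le q^{-7e}.
\]
By Cauchy-Schwarz and Parseval, the class of $M_2$ is within total variation
distance $|\mathcal{H}|^{1/2}q^{-7e}\le q^{-e}$ of uniform.

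In total, the event has probability at most
$(1-1/q)^{-12e}q^{-\kappa}+2q^{-e}$. The claim follows since $e\ge\kappa+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon=(L+C)/q$. We may assume $\varepsilon<1$, so that $L<q$. The
data $F,r,\bh,\bw,\xi$ of Section~\ref{sec:any} do not depend on the random
choices. The proof has three steps.

\smallskip
1) \emph{A family of sets that are far apart.} From
$q^{25e}\le\binom{L}{\tau}\le q^{L-\tau}$ we get $L-\tau\ge25e$. Set
$m=L-\tau-f$, so that $24e\le m\le c+\omega-f$. The number of subsets of $G$ of
size $m$ is
\[
\binom{L-e}{L-\tau-f}\ge L^{-e}\binom{L}{\tau}\ge q^{24e}.
\]
We use the pigeonhole argument of Graham and Sloane \cite{GS80}. Label the
indices $j\in G$ by fixed distinct $\gamma_j\in\Fq$. Sort the subsets $S$ by the
$23e-1$ coefficients that follow the leading one in
$\prod_{j\in S}(x-\gamma_j)$. Some class $\mathcal{C}$ has at least $q^{e+1}$
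members. For distinct $S,S'\in\mathcal{C}$, the difference of the two products is
nonzero, has degree at most $m-23e$, and vanishes at the labels of $S\cap S'$.
Hence $|S\setminus S'|\ge23e$.

For each $S\in\mathcal{C}$, draw an independent uniform $p_S\in R_{<r+1}$, and
write $\theta_S=\theta(S,p_S)$.

\smallskip
2) \emph{Collisions.} We claim that for distinct $S,S'\in\mathcal{C}$,
\begin{equation}\label{eq:collision}
\Pr\big[(S,p_S)\text{ good},\ \theta_S=\theta_{S'}\big]
\le(1-\varepsilon)^{-35e-2}q^{-f}.
\end{equation}
If $r+1\ge f$, then the choice of $p_S$ alone makes $\theta_S$ uniform, and the
claim holds. Otherwise let $\kappa=f-r-1$, so that $1\le\kappa<e$.

Choose $J\subseteq S\setminus S'$ of size $23e$. Condition on $p_{S'}$ and on the
points outside $J$. This fixes $\theta_{S'}$. Let $\Theta\in R$ take the values
$\theta_{S'}$ at the points of $F$, and set
\[
M=\Pi_J,\qquad\eta=\Pi_{S\setminus J}\,(\xi-\Theta)/\Pi_F .
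\]
The function $\eta$ is fixed by the conditioning.

Let $X=\floor{\Pi_S\xi}+p_S$. If $\theta_S=\theta_{S'}$, then
$X=\Theta\Pi_S+\Pi_FX_1$ for some $X_1\in R$. The function
\[
M\eta-X_1=(\Pi_S\xi-X)/\Pi_F
\]
has degree at most $r-f=-\kappa-1$. So $X_1=\floor{M\eta}$ and
$\deg\{M\eta\}<-\kappa$. In particular $M$ determines $X$, and hence $p_S$. If
moreover $(S,p_S)$ is good, then $\Pi_S\bw-X\bz$ is primitive. So $M$ is coprime
to $X$, and therefore to $X_1$.

Thus $M$ satisfies the event of Lemma~\ref{lem:weil}, and $p_S$ takes one
prescribed value out of $q^{r+1}$. Since $\det A$ has at most $C$ roots, the
points of $J$ are uniform in a set of at least $(q-L-C)^{23e}$ tuples. So any
event is at most $(1-\varepsilon)^{-23e}$ times as likely as it is for
independent uniform points. Lemma~\ref{lem:weil} and $1/q\le\varepsilon$ now give
\eqref{eq:collision}.

\smallskip
3) \emph{Second moment.} Let $Z$ be the number of $S\in\mathcal{C}$ such that
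$(S,p_S)$ is good and $\mu'(S,p_S)=\mu|_F$. If $Z>0$, then Lemma~\ref{lem:good}
gives an admissible $\by'\ne\by$ that agrees with at least $m+f=L-\tau$ answers.
This is a rival.

Let $\lambda=|\mathcal{C}|/(q-1)^f\ge q$. The vector $\mu$ is independent of all
the other choices. So Lemma~\ref{lem:good} and \eqref{eq:collision} give
\begin{gather*}
\mathbb{E}Z\ge(1-\varepsilon)\lambda,\\
\mathbb{E}Z^2\le\lambda+(1-\varepsilon)^{-35e-2}\lambda^2
\le(1-\varepsilon)^{-35e-3}\lambda^2 .
\end{gather*}
Therefore
\[
\Pr[Z>0]\ge\frac{(\mathbb{E}Z)^2}{\mathbb{E}Z^2}
\ge(1-\varepsilon)^{35e+5}\ge1-40e\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
Some magnitudes have to be excluded. Take $n=1$, $d_b=0$ and $y=1/d$ with
$\deg d=d_A$. Then $c=K=C$ and $\omega=e$. Suppose that all the faulty nodes
answer $0$. An admissible solution is either zero or has no zeros. So any other
one agrees with at most $\max\{c,e\}$ answers, instead of $c+e$.
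\end{remark}

\subsection{Bounding $L$ for random errors}

In this subsection the set $E$ is fixed, and the errors $\be_j$ for $j\in E$ are
independent and uniform in $\Fq^n\setminus\{0\}$. We first compute $\omega$.

\begin{proposition}\label{prop:generic}
For any evaluation points, the following hold with probability at least
$1-e^2/q$.
\begin{enumerate}
\item If $e\le\Delta$ and $K=C$, then $\rk(E)=e$ and $\omega=e$.
\item If $e>\Delta$, then $\omega=K-c+\ceil{(e-\Delta)/n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $q>e$. The $\bg_j$ are independent uniform nonzero vectors. For
$s\ge0$ let
\[
\bg_j^{(s)}=(\alpha_j^m\,g_{j,i})_{1\le i\le n,\ 0\le m<k_i+s}
\in\Fq^{\Delta+ns}.
\]
The rank of $(\bg^{(0)}_j)_{j\in F}$ is $\rk(F)$.

Any given $t\le\Delta+ns$ of the vectors $\bg_j^{(s)}$ are independent with
probability at least $1-t/q$. To see this, specialize the $\bg_j$ to unit
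vectors as in \cite{GLZ21}, using the $i$th one at most $k_i+s$ times. The
resulting matrix is block Vandermonde of rank $t$, so the Schwartz-Zippel lemma
applies to one of its minors. Excluding $\bg_j=0$ can only increase the
probability of independence.

(1) Taking $s=0$ gives $\rk(E)=e$. Then $\omega=e$, as shown in the proof of
Theorem~\ref{thm:any}(2).

(2) Every $\bh\in\TT$ with $\deg\bh<e$ has the form
\[
\bh=\Lambda\sum_{j\in E}\frac{\lambda_j\bg_j}{x-\alpha_j},
\qquad\lambda_j\in\Fq,
\]
and its support is that of $(\lambda_j)$. Expanding the sum in powers of $1/x$
shows that $\deg_k\bh<e-s$ if and only if $\sum_j\lambda_j\bg_j^{(s)}=0$.

Let $s=\ceil{(e-\Delta)/n}$ and $t=\Delta+n(s-1)<e$. Fix $J\subseteq E$ of size
$t+1$. Except with probability $(e+(t+1)t)/q\le e^2/q$, the $e$ vectors
$\bg_j^{(s)}$ are independent, and so are any $t$ of the vectors
$\bg_j^{(s-1)}$ with $j\in J$.

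The first property gives $\ell_1\le s$, hence $\omega\le K-c+s$. By the second,
the $t+1$ vectors $\bg_j^{(s-1)}\in\Fq^t$ satisfy a relation with no zero
coefficient. This gives $\bh\in\TT$ with support $J$ and $\deg_k\bh\le e-s$. By
\eqref{eq:pred}, some index $i$ then has $\ell_i=s$ and $F_i\supseteq J$. The
same vectors span $\Fq^t$, so $\rk(J)=\Delta\ge K-c$. Hence the term $i$ of
Definition~\ref{def:omega} equals $K-c+s$.
\end{proof}

\begin{corollary}\label{cor:random}
Let $K=C$, and suppose that $e\le\tau$ of the first $L$ answers carry random
errors. Set
\[
L_0=\tau+\min\left\{c+e,\ C+\ceil{\frac{e-\Delta}{n}}\right\}.
\]
\begin{enumerate}
\item If $L>L_0$, then Algorithm~\ref{algo} stops within $L$ evaluations with
probability at least $1-e^2/q$.
\item If $L=L_0$ and $e\le\Delta$, then for any evaluation points, every
certified algorithm needs more than $L$ evaluations with probability at least
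$1-(e^2+L+c)/q$.
\item If $L=L_0$, $e\ge1$ and \eqref{eq:regime} holds, then for uniformly random
distinct points without rank drop, every certified algorithm needs more than $L$
evaluations with probability at least $1-41e(L+C)/q$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:generic}, $c+\omega+\tau=L_0$ except with probability
$e^2/q$. Multiplying the errors by independent uniform magnitudes does not change
their distribution. So the three items follow from Proposition~\ref{prop:algo},
Theorem~\ref{thm:any}(2) and Theorem~\ref{thm:main}, respectively.
\end{proof}

Item~(2) shows that Algorithm~1 of \cite{GLZ21} is optimal in this setting for
$e\le\Delta$, even when $e=\tau$. Item~(3) shows that, under \eqref{eq:regime},
the cost of one evaluation per $n$ further errors is forced by the answers
themselves. A better decoder cannot remove it.

We finish by showing that the hypothesis on $\binom{L}{\tau}$ is needed. The
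argument is a union bound, in the spirit of \cite{RU10}.

\begin{proposition}\label{prop:converse}
Let $L=K+1+\tau+s$ with $s\ge0$. For any evaluation points and $e\le\tau$ random
errors, a rival exists with probability at most
$\binom{L}{\tau}(q^n-1)^{-s}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:upper}, applied without errors, shows that two distinct
admissible solutions agree at no more than $K$ of the points. So a rival agrees
with the answers on some set $T$ of size $L-\tau=K+1+s$ that contains at least
$s$ faulty indices. Fix such a set $T$, and $s$ faulty indices in it. The other
$K+1$ answers in $T$ fit at most one admissible solution. This solution matches
the $s$ chosen answers with probability at most $(q^n-1)^{-s}$. It remains to sum
over $T$.
\end{proof}

For $K=C$, $e>\Delta$ and $L=L_0$, we have $ns\ge e-\Delta-n$. So the conclusion
of Corollary~\ref{cor:random}(3) fails when $\binom{L}{\tau}$ is much smaller
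than $(q-1)^{e-\Delta-n}$, since exhaustive search then certifies the solution
with high probability. For $e\ge2(\Delta+n)$, the second condition in
\eqref{eq:regime} is therefore sharp up to the constant in the exponent.

\begin{thebibliography}{KPSW17}

\bibitem[AGL24]{AGL24}
M.~Abbondati, E.~Guerrini, and R.~Lebreton.
Decoding simultaneous rational evaluation codes.
In \emph{Proc.\ ISSAC'24}, 2024.

\bibitem[AGL25]{AGL25}
M.~Abbondati, E.~Guerrini, and R.~Lebreton.
Simultaneous rational function codes: improved analysis beyond half the minimum
distance with multiplicities and poles.
arXiv:2508.05284, 2025.

\bibitem[BCDZ26]{BCDZ26}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang.
Unique decoding of Reed-Solomon and related codes for semi-adversarial errors.
In \emph{Proc.\ ICALP'26}, 2026.

\bibitem[BK14]{BK14}
B.~Boyer and E.~Kaltofen.
Numerical linear system solving with parametric entries by error correction.
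In \emph{Proc.\ SNC'14}, pages 33--38, 2014.

\bibitem[BKY03]{BKY03}
D.~Bleichenbacher, A.~Kiayias, and M.~Yung.
Decoding of interleaved Reed Solomon codes over noisy data.
In \emph{Proc.\ ICALP'03}, pages 97--108, 2003.

\bibitem[BLV99]{BLV99}
B.~Beckermann, G.~Labahn, and G.~Villard.
Shifted normal forms of polynomial matrices.
In \emph{Proc.\ ISSAC'99}, 1999.

\bibitem[Cab71]{Cab71}
S.~Cabay.
Exact solution of linear equations.
In \emph{Proc.\ SYMSAC'71}, 1971.

\bibitem[CW07]{CW07}
Q.~Cheng and D.~Wan.
On the list and bounded distance decodability of Reed-Solomon codes.
\emph{SIAM J.\ Comput.}, 37(1):195--209, 2007.

\bibitem[Fan26]{Fan26}
X.~Fan.
Deep holes of Reed-Solomon and projective Reed-Solomon codes.
arXiv:2610.31460, 2026.

\bibitem[For75]{For75}
G.~D. Forney, Jr.
Minimal bases of rational vector spaces, with applications to multivariable
linear systems.
\emph{SIAM J.\ Control}, 13(3), 1975.

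\bibitem[GLLZ23]{GLLZ23}
E.~Guerrini, K.~Lairedj, R.~Lebreton, and I.~Zappatore.
Simultaneous rational function reconstruction with errors: handling
multiplicities and poles.
\emph{J.\ Symbolic Comput.}, 116, 2023.

\bibitem[GLZ19]{GLZ19}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Polynomial linear system solving with errors by simultaneous polynomial
reconstruction of interleaved Reed-Solomon codes.
In \emph{Proc.\ ISIT'19}, pages 1542--1546, 2019.

\bibitem[GLZ21]{GLZ21}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Polynomial linear system solving with random errors: new bounds and early
termination technique.
In \emph{Proc.\ ISSAC'21}, pages 171--178, 2021. arXiv:2102.04182.

\bibitem[GS80]{GS80}
R.~L. Graham and N.~J.~A. Sloane.
Lower bounds for constant weight codes.
\emph{IEEE Trans.\ Inform.\ Theory}, 26(1), 1980.

\bibitem[Hay65]{Hay65}
D.~R. Hayes.
The distribution of irreducibles in $\mathrm{GF}[q,x]$.
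\emph{Trans.\ Amer.\ Math.\ Soc.}, 117, 1965.

\bibitem[Jer26]{Jer26}
F.~G. Jeronimo.
Algorithmic list decoding at capacity and optimal proximity gaps for
Reed-Solomon codes.
arXiv:2609.05870, 2026.

\bibitem[KPSW17]{KPSW17}
E.~Kaltofen, C.~Pernet, A.~Storjohann, and C.~Waddell.
Early termination in parametric linear system solving and rational function
vector recovery with error correction.
In \emph{Proc.\ ISSAC'17}, pages 237--244, 2017.

\bibitem[LW20]{LW20}
J.~Li and D.~Wan.
Distance distribution in Reed-Solomon codes.
\emph{IEEE Trans.\ Inform.\ Theory}, 66(5):2743--2750, 2020.

\bibitem[Per14]{Per14}
C.~Pernet.
\emph{High Performance and Reliable Algebraic Computing}.
Habilitation thesis, Universit\'e Joseph Fourier, Grenoble, 2014.

\bibitem[Rhi72]{Rhi72}
G.~Rhin.
R\'epartition modulo 1 dans un corps de s\'eries formelles sur un corps fini.
\emph{Dissertationes Math.}, 95, 1972.

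\bibitem[RU10]{RU10}
A.~Rudra and S.~Uurtamo.
Two theorems in list decoding.
arXiv:1001.1781, 2010.

\bibitem[RV14]{RV14}
R.~M. Roth and P.~O. Vontobel.
Coding for combined block-symbol error correction.
\emph{IEEE Trans.\ Inform.\ Theory}, 60(5), 2014.

\bibitem[YL18]{YL18}
J.-H. Yu and H.-A. Loeliger.
Simultaneous partial inverses and decoding interleaved Reed-Solomon codes.
\emph{IEEE Trans.\ Inform.\ Theory}, 64(12), 2018.

\end{thebibliography}

\end{document}
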